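\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\F}{\hat{\mathcal{F}}}
\newcommand{\Ptwo}{\mathcal{P}_2(\mathbb{R}^d)}

\begin{document}

\title{A Short Convergence Proof for\\ Semi-Implicit Functional Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semi-implicit functional gradient flow (SIFG) moves a particle distribution so that its Gaussian perturbation approaches a target in Kullback-Leibler (KL) divergence. Zhang, Cheng and Zhang proved that the average squared gradient norm over $K$ steps is $\mathcal{O}(K^{-1/2})$, up to the score estimation error. Their proof follows the evolution of the score within each step. We give a short, self-contained proof in which the score is never differentiated. The change in energy is the change in a fixed potential plus a KL divergence, and one application of the Cauchy-Schwarz inequality bounds the Hessian of that potential. This recovers the full theorem with explicit constants, with fourth moments in place of fifth moments, and with no restriction on $K$. A second estimate of the same potential removes the assumptions on the sampling trajectory and improves the rate to $\mathcal{O}(K^{-1}\log K)$.
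\end{abstract}

\section{Introduction}

Posterior distributions in Bayesian inference can rarely be computed exactly. Variational inference replaces the posterior by the member of a tractable family that is closest to it in KL divergence \citep{blei2017}. Particle-based methods represent this member by a cloud of points, which they move along a velocity field obtained from a kernel \citep{liu2016} or from a neural network \citep{cheng2023}.

Several recent methods place a kernel around each particle. \citet{huix2024} studied mixtures of $n$ Gaussians with fixed variance and proved a descent lemma whose constant grows with $n$. \citet{lim2024} allowed learned kernels and analyzed a regularized flow in continuous time. \citet{zhang2024} introduced semi-implicit functional gradient flow (SIFG), which perturbs a general particle distribution with Gaussian noise and learns the resulting score by denoising score matching \citep{vincent2011}. Their main convergence result, Theorem 4.7, bounds the average squared Wasserstein gradient norm independently of the number of components.

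The only earlier proof of this result that we know of is the original one. Like that of \citet{huix2024}, it differentiates the entropy along the path between two iterates and estimates how much the derivative changes. The score along this path is a ratio of two time-dependent integrals. Controlling it takes the continuity equation, the inverse of the transport map, two mean value expansions, and pointwise bounds on posterior moments up to order three \citep[Lemmas D.1 and D.3]{zhang2024}. The inverse map restricts the step size, and the product of the two expansions brings in a fifth moment.

In this work, we keep the density fixed at the current iterate. A standard identity then reduces the descent lemma to Taylor's formula for one function on $\R^d$. That function is a Gaussian convolution, so both derivatives in its Hessian can be placed on the kernel, and the Cauchy-Schwarz inequality bounds the result. None of the four tools above is needed, and no lemma of the earlier papers is used. As a separate application, we show that the regularity assumptions on the trajectory, whose justification \citet{zhang2024} leave open, are unnecessary for a guarantee of this kind.

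Section \ref{sec:back} recalls the dynamics and the standard identity. Section \ref{sec:theory} states the results and compares them with earlier work, and Section \ref{sec:concl} discusses their scope. All proofs are in Appendix \ref{app:proofs}.

\section{Background}\label{sec:back}

\paragraph{Notations}
We write $\Ptwo$ for the probability measures on $\R^d$ with finite second moment; they need not have densities. The density of $\mathcal{N}(z,\sigma^2I)$ is $q_z(x)=c_\sigma e^{-\|x-z\|^2/(2\sigma^2)}$, where $\sigma>0$ is fixed. The vector $W\sim\mathcal{N}(0,I)$ is independent of the particles. The target $\pi$ is a positive probability density, and $\nabla\log\pi$ is Lipschitz throughout.

\subsection{Semi-Implicit Functional Gradient Flow}

A particle distribution $\mu\in\Ptwo$ has perturbed density and energy
\[
\hat\mu(x)=\int q_z(x)\,d\mu(z),\qquad \F(\mu)=\KL(\hat\mu\|\pi)\ge0 .
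\]
Starting from $z_0\sim\mu_0$, the dynamics analyzed by \citet{zhang2024} are
\begin{equation}\label{eq:dyn}
z_{(k+1)h}=z_{kh}+h\,v_k(z_{kh}),\qquad v_k(z)=\E\big[(\nabla\log\pi-f_k)(z+\sigma W)\big].
\end{equation}
Here $h$ is the step size, $\mu_{kh}$ is the law of $z_{kh}$, and $f_k$ is an estimate of the score $\nabla\log\hat\mu_{kh}$.

\subsection{The Potential of a Particle Distribution}

To each $\mu\in\Ptwo$ we attach the functions
\[
H_\mu(z)=\E\log\hat\mu(z+\sigma W),\qquad U_\mu(z)=H_\mu(z)-\E\log\pi(z+\sigma W).
\]
The potential $U_\mu$ is the first variation of $\F$ at $\mu$, as in \citet{huix2024} and \citet{lim2024}. We use it with the exact remainder.

\begin{lemma}\label{lem:identity}
Let $Z\sim\mu$ and $Y\sim\nu$ be any coupling of $\mu,\nu\in\Ptwo$. Then
\begin{gather}
\F(\nu)-\F(\mu)=\E\big[U_\mu(Y)-U_\mu(Z)\big]+\KL(\hat\nu\|\hat\mu),\label{eq:identity}\\
\KL(\hat\nu\|\hat\mu)\le\frac{\E\|Y-Z\|^2}{2\sigma^2}.\label{eq:coupling}
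\end{gather}
Moreover, $H_\mu$ and $U_\mu$ are smooth, and the Wasserstein gradient is
\[
\nabla_{W_2}\F(\mu)(z)=\nabla U_\mu(z)=\E\,\nabla\log\frac{\hat\mu}{\pi}(z+\sigma W),
\]
which grows at most linearly in $z$.
\end{lemma}

These facts are standard, and Appendix \ref{app:lemmas} includes their proof. The closest precedent for our use of them is \citet[Proposition 1]{polyanskiy2016}, who combine the entropy version of \eqref{eq:identity} with a coupling to prove Wasserstein continuity of entropy. They estimate a fixed log-density to first order, and we carry the same idea to second order.

\section{Theoretical Analysis}\label{sec:theory}

Section \ref{sec:opt} recovers the convergence theorem of \citet{zhang2024}. Section \ref{sec:free} is an extension and is not needed for that purpose.

\subsection{Optimization Guarantees}\label{sec:opt}

By Lemma \ref{lem:identity}, a descent lemma follows from an upper bound on $\nabla^2U_\mu$. The target contributes at most the Lipschitz constant of its score. The next lemma handles the other term.

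\begin{lemma}\label{lem:hessian}
For every $\mu\in\Ptwo$ and $z\in\R^d$,
\[
\sigma^2\,\nabla^2H_\mu(z)\preceq\big(1+\KL(q_z\|\hat\mu)\big)I .
\]
\end{lemma}

The proof, in Appendix \ref{app:lemmas}, differentiates only the kernel, as is usual in Gaussian smoothing \citep{nesterov2017}. Since $q_z$ is the perturbation of the point mass $\delta_z$, the divergence on the right is again bounded by \eqref{eq:coupling}.

We work under Assumptions 4.2--4.5 of \citet{zhang2024}, with a weaker moment condition: they require bounded moments up to order five, at all times.

\begin{assumption}\label{as:approx}
The score estimates satisfy $\E_{\hat\mu_{kh}}\|f_k-\nabla\log\hat\mu_{kh}\|^2\le\epsilon_k<\infty$ for all $k\ge0$.
\end{assumption}

\begin{assumption}\label{as:lip}
The map $\nabla\log\pi$ has Lipschitz constant at most $L$.
\end{assumption}

\begin{assumption}\label{as:moment}
The iterates satisfy $\E\|z_{kh}\|^4\le m_4<\infty$ for all $k\ge0$.
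\end{assumption}

\begin{assumption}\label{as:growth}
There are $A,B>0$ with $\|v_k(z)\|\le A\|z\|+B$ for all $k\ge0$ and $z\in\R^d$.
\end{assumption}

Taylor's formula now gives the descent lemma.

\begin{proposition}\label{prop:descent}
Under Assumptions \ref{as:approx}--\ref{as:growth}, for any step size $h>0$,
\[
\F(\mu_{(k+1)h})-\F(\mu_{kh})\le-\frac h2\|\nabla_{W_2}\F(\mu_{kh})\|_{L^2(\mu_{kh})}^2+\frac h2\epsilon_k+h^2(Cm_4+M),
\]
where $C=M=(A^2+B^2)(L+2\sigma^{-2}+2\sigma^{-4})$.
\end{proposition}

The proof is in Appendix \ref{app:main}. This implies Proposition 4.6 of \citet{zhang2024}, which requires $h<1/A$ and has the extra term $h^3(Cm_5+M)$, where $m_5$ bounds the fifth moments. Their constants also absorb $L$, through their Lemma D.2. Summing over the iterations yields the main theorem.

\begin{theorem}\label{thm:main}
Let $K\ge1$, let $C,M$ be as above, and set
\[
h=\sqrt{\frac{\F(\mu_0)}{K(Cm_4+M)}},\qquad R=4\sqrt{\F(\mu_0)(Cm_4+M)} .
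\]
Under Assumptions \ref{as:approx}--\ref{as:growth},
\[
\frac1K\sum_{k=0}^{K-1}\|\nabla_{W_2}\F(\mu_{kh})\|_{L^2(\mu_{kh})}^2\le\frac{R}{K^{1/2}}+\frac1K\sum_{k=0}^{K-1}\epsilon_k .
\]
If both sums are taken over $k=1,\dots,K$, the bound holds with $7R$ in place of $R$.
\end{theorem}

This is also proved in Appendix \ref{app:main}. Theorem 4.7 of \citet{zhang2024} has the same expression for $R$. It adds a nonnegative term of order $K^{-2/3}$ to the bound and requires $K$ to exceed a threshold, so it follows from Theorem \ref{thm:main}. Its statement indexes the sums by $1,\dots,K$, whereas its proof sums over $0,\dots,K-1$. Both readings are covered, because $7R$ is the value of $R$ for the constants $49C$ and $49M$.

\subsection{Guarantees Without Trajectory Assumptions}\label{sec:free}

Assumptions \ref{as:moment} and \ref{as:growth} concern the whole run and are hard to check in advance. Our proof uses them only to average the Taylor remainder of $U_\mu$. If a small additive error is allowed, the tails of the noise can be used in place of those of the particles.

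\begin{lemma}\label{lem:almost}
Let $Z\sim\mu$ and $Z+\Delta\sim\nu$ with $\mu,\nu\in\Ptwo$. Under Assumption \ref{as:lip}, for every $\tau\ge8$,
\[
\F(\nu)-\F(\mu)\le\E\langle\nabla U_\mu(Z),\Delta\rangle+\Big(\frac L2+\frac{\tau}{\sigma^2}\Big)\E\|\Delta\|^2+2^{d/2}e^{-\tau/32}.
\]
\end{lemma}

\begin{theorem}\label{thm:free}
Let $\mu_0\in\Ptwo$ and $K\ge1$, and set $\beta=L+32\sigma^{-2}(d+2\log K)$ and $h=1/\beta$. Under Assumptions \ref{as:approx} and \ref{as:lip} alone,
\[
\frac1K\sum_{k=0}^{K-1}\|\nabla_{W_2}\F(\mu_{kh})\|_{L^2(\mu_{kh})}^2\le\frac{2\beta\,(\F(\mu_0)+1)}{K}+\frac1K\sum_{k=0}^{K-1}\epsilon_k .
\]
\end{theorem}

Both statements are proved in Appendix \ref{app:free}. Quadratic upper bounds with an additive error are the inexact-oracle device of \citet{devolder2014}. Using the tails of the noise to control the smoothness of a perturbed log-density is familiar from diffusion models \citep{chen2023}.

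For $n$ equally weighted particles and exact scores, \citet{huix2024} obtain monotone descent and the rate $\mathcal{O}(1/K)$. Their constant depends on $n$ and on an assumed bound for the second moments along the run. Theorem \ref{thm:free} applies in that setting and depends on neither, at the cost of the factor $d+2\log K$. It does not assert monotone descent.

\section{Conclusion}\label{sec:concl}

The convergence theorem for SIFG follows from an exact identity for the energy, a Hessian bound for a fixed potential, and Taylor's formula. The same identity gives a rate of $\mathcal{O}(K^{-1}\log K)$ without moment or growth conditions along the trajectory.

Like the original theorem, these results concern approximate stationarity of the population dynamics \eqref{eq:dyn}. We have not revisited the separate sample complexity bounds that \citet{zhang2024} give for score matching. It would be interesting to include the Monte Carlo error in the velocity, and to decide whether the logarithm in Theorem \ref{thm:free} is necessary.

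\appendix

\section{Proofs}\label{app:proofs}

\subsection{Optimization Guarantees}

\subsubsection{Main Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:identity}]
We first check integrability. Let $\E_x$ denote expectation given $Z+\sigma W=x$, under which $Z$ has law $q_z(x)\,d\mu(z)/\hat\mu(x)$. Differentiating $\hat\mu$ gives Tweedie's formula $\sigma\nabla\log\hat\mu(x)=-\E_xW$. Two applications of Jensen's inequality, the first as in \citet{jiang2009}, give
\[
\frac{\sigma^2}{2}\|\nabla\log\hat\mu(x)\|^2\le\log\E_xe^{\|W\|^2/2}=\log\frac{c_\sigma}{\hat\mu(x)}\le\frac{\E\|x-Z\|^2}{2\sigma^2}.
\]
So $\log\hat\mu$ grows at most quadratically and its gradient at most linearly, and the same holds for $\log\hat\nu$ and $\log\pi$. Hence all integrals below are finite, $H_\mu$ and $U_\mu$ are smooth, and $\nabla U_\mu$ has the stated form and growth.

Splitting $\log(\hat\nu/\pi)=\log(\hat\nu/\hat\mu)+\log(\hat\mu/\pi)$ gives $\F(\nu)=\KL(\hat\nu\|\hat\mu)+\E U_\mu(Y)$. Since $\F(\mu)=\E U_\mu(Z)$, this is \eqref{eq:identity}. Joint convexity of the KL divergence gives
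\[
\KL(\hat\nu\|\hat\mu)=\KL(\E q_Y\|\E q_Z)\le\E\KL(q_Y\|q_Z)=\frac{\E\|Y-Z\|^2}{2\sigma^2}.
\]
Finally, take $Y=Z+t\phi(Z)$ with $\phi\in L^2(\mu)$. The last term of \eqref{eq:identity} is then $\mathcal{O}(t^2)$, so the derivative of the energy at $t=0$ is $\langle\nabla U_\mu,\phi\rangle_{L^2(\mu)}$. This identifies $\nabla U_\mu$ as the Wasserstein gradient.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hessian}]
Fix $z$ and a unit vector $u$. Put $\xi=\langle u,W\rangle$ and $r=(\hat\mu/q_z)(z+\sigma W)$, so that $\E r=1$ and $\E\log r=-\KL(q_z\|\hat\mu)$. Differentiating the kernel twice in $H_\mu(z)=\int q_z\log\hat\mu$ gives
\begin{align*}
\sigma^2u^\top\nabla^2H_\mu(z)u
&=\E\Big[(\xi^2-1)\big(\log r+\log c_\sigma-\tfrac12\|W\|^2\big)\Big]\\
&=\E[\xi^2\log r]+\KL(q_z\|\hat\mu)-1,
\end{align*}
because $\E[\xi^2-1]=0$ and $\E[(\xi^2-1)\|W\|^2]=2$. Since $\log r\le\sqrt r$, the Cauchy-Schwarz inequality gives $\E[\xi^2\log r]\le(\E\xi^4\,\E r)^{1/2}=\sqrt3<2$.
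\end{proof}

\subsubsection{Proof of Proposition \ref{prop:descent} and Theorem \ref{thm:main}}\label{app:main}

Write $F_k=\F(\mu_{kh})$, $g_k=\nabla U_{\mu_{kh}}$ and $D=Cm_4+M$. A subscript $k$ on a norm or inner product refers to $L^2(\mu_{kh})$.

\begin{proof}[Proof of Proposition \ref{prop:descent}]
Let $Z\sim\mu$ and $Z+\Delta\sim\nu$ have fourth moments at most $m$. By convexity, so does $Z+t\Delta$ for $t\in[0,1]$. Applied to the point mass $\delta_z$, inequality \eqref{eq:coupling} gives $\KL(q_z\|\hat\mu)\le(\|z\|^2+\sqrt m)/\sigma^2$. Lemma \ref{lem:hessian} and Assumption \ref{as:lip} therefore give
\[
\nabla^2U_\mu(z)\preceq\Big(L+\frac1{\sigma^2}+\frac{\|z\|^2+\sqrt m}{\sigma^4}\Big)I .
\]
By Lemma \ref{lem:identity}, Taylor's formula and the Cauchy-Schwarz inequality,
\begin{align}
&\F(\nu)-\F(\mu)-\E\langle\nabla U_\mu(Z),\Delta\rangle\notag\\
&\qquad\le\frac{\E\|\Delta\|^2}{2\sigma^2}+\int_0^1(1-t)\,\E\Big[\Big(L+\frac1{\sigma^2}+\frac{\|Z+t\Delta\|^2+\sqrt m}{\sigma^4}\Big)\|\Delta\|^2\Big]dt\notag\\
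&\qquad\le\Big(\frac L2+\frac1{\sigma^2}+\frac{\sqrt m}{\sigma^4}\Big)\big(\E\|\Delta\|^4\big)^{1/2}.\label{eq:smooth}
\end{align}
Take $Z=z_{kh}$, $\Delta=hv_k(Z)$ and $m=m_4$. Assumption \ref{as:growth} gives $(\E\|\Delta\|^4)^{1/2}\le2h^2(A^2\sqrt{m_4}+B^2)$, so the last line is at most $Ch^2\max\{1,m_4\}\le Dh^2$. Thus
\begin{equation}\label{eq:step}
F_{k+1}-F_k\le h\langle g_k,v_k\rangle_k+Dh^2 .
\end{equation}
Next, $(v_k+g_k)(z)=\E[(\nabla\log\hat\mu_{kh}-f_k)(z+\sigma W)]$. Jensen's inequality and Assumption \ref{as:approx} give $\|v_k+g_k\|_k^2\le\epsilon_k$, that is,
\begin{equation}\label{eq:inner}
2\langle g_k,v_k\rangle_k\le\epsilon_k-\|g_k\|_k^2-\|v_k\|_k^2 .
\end{equation}
Substituting this in \eqref{eq:step} and dropping $-\|v_k\|_k^2$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $F_0=0$, then $\hat\mu_0=\pi$, $h=0$ and every $g_k$ vanishes. Otherwise we telescope, as \citet{zhang2024} do. Since $F_K\ge0$, Proposition \ref{prop:descent} gives
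\[
\frac1K\sum_{k=0}^{K-1}\big(\|g_k\|_k^2-\epsilon_k\big)\le\frac{2F_0}{hK}+2Dh=4\sqrt{\frac{F_0D}{K}}=\frac{R}{K^{1/2}} .
\]

For the indices $1,\dots,K$, the same sum has $F_1$ in place of $F_0$. To bound $F_1$, apply \eqref{eq:smooth} to the reversed step $z_0-hv_0(z_0)=2z_0-z_h$, whose fourth moment is at most $81m_4$. The energy is nonnegative, so $-F_0\le-h\langle g_0,v_0\rangle_0+9Dh^2$. Adding \eqref{eq:step} with $k=0$ gives $F_1\le2F_0+10Dh^2\le12F_0$. Hence $2F_1/(hK)+2Dh\le26\sqrt{F_0D/K}\le7R/K^{1/2}$.
\end{proof}

\subsection{Guarantees Without Trajectory Assumptions}\label{app:free}

\begin{proof}[Proof of Lemma \ref{lem:almost}]
Fix $x,b\in\R^d$. With $\E_x$ as in Appendix \ref{app:lemmas}, put $T=\E_xW-W$ and $s=\langle b,T\rangle$. The form of the Gaussian kernel gives $\hat\mu(x+\sigma b)/\hat\mu(x)=\E_xe^{-\langle b,W\rangle-\|b\|^2/2}$. With Tweedie's formula, this becomes
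\begin{equation}\label{eq:mgf}
\log\hat\mu(x+\sigma b)-\log\hat\mu(x)-\langle\nabla\log\hat\mu(x),\sigma b\rangle=\log\E_xe^{s}-\tfrac12\|b\|^2 .
\end{equation}

We adapt the usual bound on the moment generating function of a centered sub-Gaussian variable \citep[Section 2.5]{vershynin2018}. The power series shows that $e^s-s\le e^{|s|}$ for all $s$, and that $e^s-s\le1+s^2$ for $|s|\le1$. Hence $e^s-s\le e^{\min\{s^2,|s|\}}$. If $\|T\|^2\le\tau$, then $s^2\le\tau\|b\|^2$. If $\|T\|^2>\tau\ge8$, then
\[
|s|\le\tau\|b\|^2+\frac{\|T\|^2}{4\tau}\le\tau\|b\|^2+\frac{\|T\|^2}{16}-\frac\tau{32}.
\]
In both cases,
\[
e^s-s\le e^{\tau\|b\|^2}\big(1+e^{-\tau/32}e^{\|T\|^2/16}\big).
\]
The vector $T/2$ is the midpoint of $\E_xW$ and $-W$, so convexity gives $\E_xe^{\|T\|^2/16}\le\Psi(x):=\E_xe^{\|W\|^2/4}$. Since $\E_xs=0$ and $\log(1+a)\le a$, the quantity \eqref{eq:mgf} is at most
\[
\big(\tau-\tfrac12\big)\|b\|^2+e^{-\tau/32}\Psi(x).
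\]

This bound holds for every pair $(x,b)$. We may therefore substitute $x=Z+\sigma W$ and $b=\Delta/\sigma$, with $W$ independent of $(Z,\Delta)$, and take expectations. We have $\E\Psi(Z+\sigma W)=\E e^{\|W\|^2/4}=2^{d/2}$. The corresponding Taylor remainder of $-\log\pi$ is at most $\frac L2\|\Delta\|^2$, so
\[
\E\big[U_\mu(Z+\Delta)-U_\mu(Z)-\langle\nabla U_\mu(Z),\Delta\rangle\big]\le\Big(\frac L2+\frac{\tau-1/2}{\sigma^2}\Big)\E\|\Delta\|^2+2^{d/2}e^{-\tau/32}.
\]
The claim now follows from \eqref{eq:identity} and \eqref{eq:coupling}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
If $\mu_{kh}\in\Ptwo$, then $g_k\in L^2(\mu_{kh})$ by linear growth. The bound $\|v_k+g_k\|_k^2\le\epsilon_k$ used only Assumption \ref{as:approx}, so $v_k\in L^2(\mu_{kh})$ and $\mu_{(k+1)h}\in\Ptwo$. By induction, Lemma \ref{lem:almost} and \eqref{eq:inner} apply at every step.

Take $\tau=16d+32\log K$. Then $L/2+\tau/\sigma^2=\beta/2$ and $2^{d/2}e^{-\tau/32}\le1/K$. Since $\beta h=1$,
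\[
F_{k+1}-F_k\le h\langle g_k,v_k\rangle_k+\frac h2\|v_k\|_k^2+\frac1K\le-\frac h2\|g_k\|_k^2+\frac h2\epsilon_k+\frac1K .
\]
Sum over $k=0,\dots,K-1$, use $F_K\ge0$, and divide by $hK/2$.
\end{proof}

\end{document}
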